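# Unification in $\mathcal{FL}_0$ and $\mathcal{FL}_\bot$ w.r.t. Ground Cyclic Definitions is ExpTime-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unification of concepts was first studied for the Description Logic $\mathcal{FL}_0$, whose constructors are top, conjunction, and value restriction. Without a TBox, the problem is ExpTime-complete. We show that it remains ExpTime-complete w.r.t. ground cyclic TBoxes, i.e., finite sets of possibly recursive definitions that contain no variables and define no name twice. This holds for descriptive, greatest fixpoint, and least fixpoint semantics. It also holds for the extension $\mathcal{FL}_\bot$ by the bottom concept, and if the TBox additionally contains inclusions between conjunctions of undefined concept names. In all these cases, a solvable problem has a unifier of at most exponential role depth. The proof characterizes unifiability by a finite synchronization game on derivatives of concepts.

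## 1 Introduction

Description Logics (DLs) represent the notions of an application domain by concepts built from concept names and role names, and they record what is known about these names in a TBox. The oldest kind of TBox is a list of definitions. For instance,
$$\mathit{Vegan}\equiv \mathit{PlantBased}\sqcap\forall \mathit{ingredient}.\mathit{Vegan}$$
is a cyclic definition in the DL $\mathcal{FL}_0$. A second knowledge engineer might describe the same notion as $\mathit{PlantBased}\sqcap\forall \mathit{ingredient}.(\mathit{PlantBased}\sqcap \mathit{Pure})$. The two descriptions become equivalent if $\mathit{Pure}$ is treated as a variable and replaced by $\forall \mathit{ingredient}.\mathit{Vegan}$. Finding such substitutions is the task of *unification*. Baader and Narendran (2001) proposed it for detecting redundancies in ontologies, and proved it ExpTime-complete for $\mathcal{FL}_0$ without a TBox.

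For subsumption in $\mathcal{FL}_0$, the effect of TBoxes is well understood. It is coNP-complete for acyclic TBoxes (Nebel 1990), PSpace-complete for cyclic ones (Baader 1996; Kazakov and de Nivelle 2003), and ExpTime-complete for general concept inclusions, or GCIs (Baader et al. 2005; Hofmann 2005). Baader et al. (2022) showed that it can nevertheless be decided efficiently in practice. One of their motivations was to provide a basis for non-standard inferences w.r.t. TBoxes. An example is matching, the special case of unification in which one side has no variables (Baader et al. 2018).

Less has been published on unification itself. Acyclic definitions can be expanded away. Morawska (2020) proved ExpTime-completeness for TBoxes without role names. Morawska and Marzec (2024) proved the same for $\mathcal{FL}_\bot$ without a TBox, a problem that reduces to unification in $\mathcal{FL}_0$ w.r.t. a TBox of a particular recursive form (Morawska and Kost 2025). To our knowledge, no decision procedure was known for cyclic definitions under any of their three standard semantics (Nebel 1991).

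The following equation shows the difficulty:
$$X\equiv^? P\sqcap\forall r.X. \tag{1}$$
It has no solution w.r.t. the empty TBox. W.r.t. the definition $A\equiv P\sqcap\forall r.\forall r.A$, it has the solution $A\sqcap\forall r.A$, although $A$ does not occur in the equation. W.r.t. $A\equiv P\sqcap Q\sqcap\forall r.A$, it is again unsolvable, because infinitely many occurrences of $P$ are now only available together with occurrences of $Q$. The classical algorithms treat each constant separately and search for finite languages of role words (Baader and Narendran 2001) or for arbitrary regular ones (Baader and Küsters 2001). A cyclic TBox makes some infinite languages available but not others, and it links the languages of different constants.

We prove that unification in $\mathcal{FL}_0$ and $\mathcal{FL}_\bot$ w.r.t. cyclic TBoxes is ExpTime-complete under all three semantics. The TBox must be free of variables and must define each name at most once. It may also contain GCIs between conjunctions of undefined names. The upper bounds of Baader and Narendran (2001), Morawska (2020), and Morawska and Marzec (2024) are special cases. Arbitrary GCIs are not covered.

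The proof uses several earlier ideas. Our derivatives of concepts adapt those of Brzozowski (1964) to the automata view of cyclic definitions (Baader 1996; Küsters 1998). Reading role words backwards is due to Baader and Narendran (2001). Van Gool and Marti (2023) describe modal unifiers as homomorphisms from de Bruijn graphs. Condition (3) below is of this kind, and the power graph conditions studied in that line of work are related to our game. Exploiting closure under a semilattice operation is familiar from constraint satisfaction (Jeavons et al. 1997).

Section 2 introduces the logics and the problem. In Section 3, we show that concepts have well-behaved derivatives under each of the three semantics. Section 4 defines the synchronization game and turns winning strategies into unifiers. Section 5 presents the decision procedure and proves that it is terminating, sound, and complete.

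## 2 Preliminaries on Cyclic TBoxes and Unification

### 2.1 Syntax and Semantics

**Syntax.** We use disjoint, countably infinite sets of *constants*, *variables*, and *role names*. The $\mathcal{FL}_0$ *concepts* are given by
$$C::=\top\mid A\mid C\sqcap C\mid\forall r.C,$$
where $A$ is a constant or variable and $r$ is a role name. As usual in work on unification, $\top$ belongs to $\mathcal{FL}_0$ and serves as the empty conjunction. In $\mathcal{FL}_\bot$, the concept $\bot$ is available as well. A concept without variables is *ground*. Throughout, $\mathcal L$ is one of these two logics.

**Definition 2.1.** A *cyclic $\mathcal L$ TBox* $\mathcal T$ consists of

- finitely many *definitions* $A\equiv C_A$, where the left-hand sides are pairwise distinct constants and each $C_A$ is a ground $\mathcal L$ concept, and
- finitely many (possibly no) *flat GCIs* $P_1\sqcap\dots\sqcap P_k\sqsubseteq P$, where $k\ge0$ and $P_1,\dots,P_k,P$ are constants without a definition.

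Constants with a definition are called *defined names*. All other constants are *primitive*.

**Semantics.** An interpretation $\mathcal I$ has a non-empty domain, and it maps constants to subsets of the domain and role names to binary relations on it. The symbols $\top$, $\bot$, and $\sqcap$ denote the domain, the empty set, and intersection. The set $(\forall r.C)^{\mathcal I}$ consists of the elements all of whose $r$-successors lie in $C^{\mathcal I}$.

Suppose that the domain, the roles, and the primitive constants are fixed such that the flat GCIs hold as set inclusions. Evaluating the concepts $C_A$ then yields a monotone operator $\Phi$ on the possible extensions of the defined names. Under *descriptive semantics*, every fixpoint of $\Phi$ gives a model of $\mathcal T$. Under *gfp semantics* only the greatest fixpoint does, and under *lfp semantics* only the least one.

We fix one of the three semantics. For ground concepts, $C\sqsubseteq_{\mathcal T}D$ means that $C^{\mathcal I}\subseteq D^{\mathcal I}$ in all models, and $C\equiv_{\mathcal T}D$ means that subsumption holds in both directions. Under descriptive semantics, $A\equiv A\sqcap C$ expresses $A\sqsubseteq C$. Hence Definition 2.1 also covers all finite sets of ground GCIs whose left-hand sides are constants.

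The following fact is standard; see Schild (1994) for the connection with fixpoint logics.

**Proposition 2.1.** *Under each of the three semantics, $C\sqsubseteq_{\mathcal T}D$ is decidable in exponential time.*

*Proof.* For descriptive semantics, this is a special case of subsumption in $\mathcal{FL}_\bot$ w.r.t. GCIs, which is in ExpTime (Baader et al. 2022). Otherwise, the subconcepts of $C$ and $\mathcal T$ are the states of an alternating parity automaton that accepts the instances of $C$. All its priorities are even for gfp semantics and odd for lfp semantics. We intersect it with the dual of the automaton for $D$ and with an automaton that checks the flat GCIs at all reachable elements. The result has polynomial size and is empty iff $C\sqsubseteq_{\mathcal T}D$. Emptiness of alternating parity automata over Kripke structures is in ExpTime (Wilke 2001). ∎

### 2.2 Unification Problems and their Normal Form

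**Definition 2.2.** An $\mathcal L$ *unification problem* $\Gamma$ is a finite set of equations $C\equiv^?D$ between $\mathcal L$ concepts. A *unifier* of $\Gamma$ w.r.t. $\mathcal T$ is a substitution $\sigma$ of ground $\mathcal L$ concepts for the variables such that $\sigma(C)\equiv_{\mathcal T}\sigma(D)$ for all equations of $\Gamma$. If a unifier exists, then $\Gamma$ is *solvable*.

Unifiers may use defined names, and both $\mathcal T$ and $\Gamma$ are part of the input. We say that $\Gamma$ is in *normal form* if each equation has one of the forms
$$X\equiv^?Y\sqcap Z,\qquad X\equiv^?\forall r.Y,\qquad X\equiv^?E,$$
where $X,Y,Z$ are variables and $E$ is a constant, $\top$, or $\bot$. To obtain this form in polynomial time, we introduce a variable $X_C$ and a defining equation for every subconcept $C$ that is not a variable, and put $X_Y=Y$ for variables $Y$. Then we replace $C\equiv^?D$ by $X_C\equiv^?X_D\sqcap X_D$. The unifiers of the original problem are the restrictions of those of the new one.

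**Lemma 2.1.** *A solvable problem has a unifier that uses only constants and role names occurring in $\mathcal T$ or $\Gamma$.*

*Proof.* Let $C'$ arise from $C$ by replacing all other constants, and all value restrictions on other roles, by $\top$. Given a model $\mathcal I$, interpret the other constants by the whole domain and the other roles by the empty relation. This yields a model $\mathcal J$ with $C^{\mathcal J}=(C')^{\mathcal I}$ for all ground $C$. Hence $C\equiv_{\mathcal T}D$ implies $C'\equiv_{\mathcal T}D'$, and the replacement turns unifiers into unifiers. ∎

From now on, we fix $\mathcal T$ and a problem $\Gamma$ in normal form, of total size $N$. All concepts use only their constants and their set $R$ of role names.

## 3 Derivatives of Concepts

We split a ground concept into what it requires of the $r$-successors of an element, for each $r\in R$, and what it requires of the element itself. To treat these parts alike, we take a new letter $\star$, put $\Sigma=R\cup\{\star\}$, and read $\forall\star.C$ as $C$. For $u=a_1\cdots a_n\in\Sigma^*$, the expression $\forall u.C$ stands for $\forall a_1.\cdots\forall a_n.C$.

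The *surface* $\mathsf{sf}(C)$ is the smallest set that contains $C$, both conjuncts of every conjunction in it, and $C_A$ for every defined name $A$ in it. Write $A\succ B$ if the name $B$ is a top-level conjunct of $C_A$. A name is *looping* if it lies on a $\succ$-cycle. Names on a common $\succ$-cycle have the same extension in every model.

The *local names* are the primitive constants and, under descriptive semantics only, the looping names. A concept $C$ is *void* if $\bot\in\mathsf{sf}(C)$, or if the semantics is lfp and $\mathsf{sf}(C)$ contains a looping name.

**Definition 3.1.** Let $C$ be a ground concept. If $C$ is void, then its *derivative* $C\cdot a$ is $C$ for every $a\in\Sigma$. Otherwise,
$$C\cdot\star=\bigsqcap\{A\in\mathsf{sf}(C)\mid A\text{ is a local name}\},\qquad C\cdot r=\bigsqcap\{D\mid\forall r.D\in\mathsf{sf}(C)\}.$$

**Lemma 3.1.** *For all ground concepts $C,D$, all $a\in\Sigma$, and all $r\in R$:*

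- **D1** $\top\cdot a\equiv_{\mathcal T}\top$ *and* $(C\sqcap D)\cdot a\equiv_{\mathcal T}(C\cdot a)\sqcap(D\cdot a)$;
- **D2** $(\forall r.C)\cdot a$ *is $C$ if $a=r$, and $\top$ otherwise;*
- **D3** $C\equiv_{\mathcal T}\bigsqcap_{b\in\Sigma}\forall b.(C\cdot b)$;
- **D4** $C\sqsubseteq_{\mathcal T}D$ *implies* $C\cdot a\sqsubseteq_{\mathcal T}D\cdot a$.

*Proof.* Every member of $\mathsf{sf}(C)$ subsumes $C$. Under lfp semantics, the looping names are empty at every stage of the fixpoint iteration, since the definition of each of them has a looping name as a conjunct. Thus void concepts are equivalent to $\bot$. Now **D1** and **D2** follow from the definition, and **D3** and **D4** are trivial for void $C$. Assume that $C$ is not void.

**D3.** The right-hand side subsumes $C$ because all members of $\mathsf{sf}(C)$ do. Conversely, let $d$ be an instance of the right-hand side in some model. Then $d$ satisfies all value restrictions and all local names in $\mathsf{sf}(C)$. It suffices to show that $d$ also satisfies all defined names in $\mathsf{sf}(C)$.

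Under gfp semantics, adding $d$ to the extensions of these names gives a post-fixpoint of $\Phi$, so $d$ already belongs to them. Under the other two semantics, every looping name in $\mathsf{sf}(C)$ is local (under lfp semantics there is none). For the remaining names the claim follows by induction along $\succ$, which has no cycle through them.

**D4** for $a=r\in R$. Let $\mathcal I$ be a model and $d\in(C\cdot r)^{\mathcal I}$. Add a new element $e$ that belongs to all primitive constants, and add the single $r$-edge $(e,d)$. No old element reaches $e$. Under gfp or lfp semantics, the resulting model $\mathcal J$ therefore agrees with $\mathcal I$ on the old elements.

Under descriptive semantics, we keep the old elements unchanged and give $e$ the greatest set of defined names that satisfies the definitions at $e$. This set exists by monotonicity. It includes the defined names in $\mathsf{sf}(C)$: they form a post-fixpoint, since $e$ satisfies all primitive constants and value restrictions in $\mathsf{sf}(C)$.

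In all cases, $e\in C^{\mathcal J}$ by **D3**. Hence $e\in D^{\mathcal J}$, and **D3** for $D$ gives $d\in(D\cdot r)^{\mathcal I}$.

**D4** for $a=\star$. Let $d\in(C\cdot\star)^{\mathcal I}$. We claim that there is a model $\mathcal J$ without edges whose only element $e$ has the same local names as $d$. For the fixpoint semantics this is clear, since local names are primitive.

Under descriptive semantics, first give $e$ all names of $d$. As $e$ satisfies every value restriction, this is a post-fixpoint of $\Phi$, and iterating $\Phi$ leads to a model. Suppose that the iteration adds a looping name, and let $A$ be one that is added first. The successor $B$ of $A$ on a $\succ$-cycle must already be present. Since $B$ is looping, it was present from the start. Then $d\in B^{\mathcal I}=A^{\mathcal I}$, so $A$ was present from the start as well. This contradiction proves the claim.

By **D3**, $e\in C^{\mathcal J}\subseteq D^{\mathcal J}$. Thus $D$ is not void, and $e$ satisfies the conjunction $D\cdot\star$ of local names. So does $d$. ∎

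By **D4**, derivatives are well defined on equivalence classes. We identify concepts with their classes, and put $C\cdot\varepsilon=C$ and $C\cdot ua=(C\cdot u)\cdot a$.

The *basic concepts* are the subconcepts of $\mathcal T$, the constants of $\Gamma$, $\top$, and, if $\mathcal L=\mathcal{FL}_\bot$, also $\bot$. Let $S$ be the set of classes of conjunctions of basic concepts. It is closed under conjunction and derivatives.

**Lemma 3.2.** *For every ground $\mathcal L$ concept $C$ there is an $n$ such that $C\cdot u\in S$ whenever $|u|\ge n$.*

*Proof.* We use induction on $C$. Basic concepts belong to $S$, and conjunctions are handled by **D1**. By **D1** and **D2**, $(\forall r.C)\cdot au$ is $C\cdot u$ or $\top$. ∎

**Example 3.1.** We can now verify that (1) is unsolvable w.r.t. $A\equiv P\sqcap Q\sqcap\forall r.A$. A solution $D$ would satisfy $D\cdot r=D$ and $D\cdot\star=P$. By Lemma 3.2, $D$ would be the $r$-derivative of an element of $S$, and thus one of $\top$, $A$, and $\bot$. None of these has the $\star$-derivative $P$.

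The *type* of $u\in\Sigma^*$ is the map $[u]\colon S\to S$ given by $s\mapsto s\cdot u$. The types form a monoid $\mathbb M$ with $[u][v]=[uv]$ and unit $1=[\varepsilon]$. We write $s\cdot m$ for the value of $m\in\mathbb M$ at $s$. By **D1**, a type is determined by its values on the basic concepts. Hence
$$|S|\le 2^{O(N)}\qquad\text{and}\qquad\kappa:=|\mathbb M|\le 2^{O(N^2)}.$$
By Proposition 2.1, both sets and their operations can be computed in exponential time.

A type is *long* if it is the type of a word of length $\kappa$. Two prefixes of such a word have the same type, and repeating the factor between them does not change the type of the word. Every long type is therefore the type of arbitrarily long words.

## 4 A Synchronization Game for Unification

We describe a unifier by the derivatives of its values along long words. The equations of $\Gamma$ constrain what happens when a letter is added at the left end of a word. The TBox determines what happens when a letter is added at the right end.

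### 4.1 Labels and Positions

**Definition 4.1.** A *label* $x$ consists of a type $\mathsf{tp}(x)\in\mathbb M$ and a value $x(X)\in S$ for every variable $X$ of $\Gamma$, such that

- **L1** $x(X)=x(Y)\sqcap x(Z)$ for every equation $X\equiv^?Y\sqcap Z$ of $\Gamma$;
- **L2** $x(X)=E\cdot\mathsf{tp}(x)$ for every equation $X\equiv^?E$ of $\Gamma$.

For $b\in\Sigma$, a label $y$ is a *$b$-successor* of $x$, written $x\to_b y$, if $\mathsf{tp}(y)=[b]\,\mathsf{tp}(x)$ and

- **L3** for every equation $X\equiv^?\forall r.Y$ of $\Gamma$, we have $y(X)=x(Y)$ if $b=r$, and $y(X)=\top$ otherwise.

For labels of the same type, $x\sqcap y$ has this type and the values $x(X)\sqcap y(X)$. We write $x\sqsubseteq y$ if $x$ and $y$ have the same type and $x\sqcap y=x$. For $m\in\mathbb M$, we let $x\cdot m$ have the type $\mathsf{tp}(x)\,m$ and the values $x(X)\cdot m$.

**Lemma 4.1.** *Let $x,x'$ be labels of the same type and let $m\in\mathbb M$.*

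1. *Both $x\sqcap x'$ and $x\cdot m$ are labels, and $(x\sqcap x')\cdot m=(x\cdot m)\sqcap(x'\cdot m)$.*
2. *If $x\to_b y$, then $x\cdot m\to_b y\cdot m$.*
3. *If $x\to_b y$ and $x'\to_b y'$, then $x\sqcap x'\to_b y\sqcap y'$.*

*Proof.* The equalities in **L1**–**L3** are preserved by componentwise conjunction, where **L2** uses that the types agree. They are also preserved by applying $m$, which commutes with $\sqcap$ and fixes $\top$ by **D1**. ∎

Let $\sigma$ be a unifier. By Lemma 3.2, there is a number $n_\sigma$ such that $\sigma(X)\cdot u\in S$ for all variables $X$ and all words $u$ with $|u|\ge n_\sigma$. For such $u$, let $x_u$ have the type $[u]$ and the values $x_u(X)=\sigma(X)\cdot u$. We call the $x_u$ the *$\sigma$-labels*.

**Lemma 4.2.** *Each $x_u$ is a label. Moreover, $x_u\to_b x_{bu}$ and $x_{uv}=x_u\cdot[v]$ for all $b\in\Sigma$ and $v\in\Sigma^*$.*

*Proof.* Taking $u$-derivatives of the equations solved by $\sigma$ gives **L1** and **L2**. For an equation $X\equiv^?\forall r.Y$, we have $\sigma(X)\cdot bu=((\forall r.\sigma(Y))\cdot b)\cdot u$, so **D2** gives **L3**. The last equality holds by definition. ∎

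Thus $x_{vu}=x_v\cdot[u]$ once $|v|\ge n_\sigma$. After sufficiently many letters have been added on the left, a $\sigma$-label retains nothing of its starting point except the type. The following game asks for this behavior without mentioning $n_\sigma$.

A *position* is a triple $(x,y,m)$ of two labels and an element of $\mathbb M$ such that $\mathsf{tp}(x)=\mathsf{tp}(y)\,m$. It is *solved* if $x=y\cdot m$. In one *round*, Challenger chooses a letter $b$, and then Builder chooses labels with $x\to_b x'$ and $y\to_b y'$. The triple $(x',y',m)$ is again a position, called a *$b$-successor* of $(x,y,m)$.

**Definition 4.2.** Let $k\ge1$. A set $U$ of labels is *$k$-synchronizing* if

- **S1** $U$ contains a label of every long type, and
- **S2** from every position with both labels in $U$, Builder has a strategy that uses only labels from $U$ and reaches a solved position after exactly $k$ rounds.

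Applying **S2** to $(x,x,1)$ shows that every $x\in U$ has a $b$-successor in $U$ for every letter $b$.

**Example 4.1.** Consider (1) in $\mathcal{FL}_0$ with the empty TBox, in the normal form $X\equiv^?Y\sqcap Z$, $Y\equiv^?P$, $Z\equiv^?\forall r.X$. Here $S=\{\top,P\}$. The types are $1=[\star]$ and $[r]$, and both are long. There are two labels $z_P$ and $z_\top$ of type $[r]$, named after their value at $X$.

The only $r$-successor of a label of type $1$ is $z_P$, and the only $\star$-successor of $z_P$ is $z_\top$. A synchronizing set would have to contain both. However, each is its own only $r$-successor, so Challenger keeps $(z_P,z_\top,1)$ unsolved by always choosing $r$. Hence there is no synchronizing set.

### 4.2 From Synchronizing Sets to Unifiers

To construct a unifier, we cut words into blocks and use each block to synchronize all labels of $U$. The result depends on where the block boundaries lie, and adding a letter shifts them. We remove this dependence by taking the conjunction over all placements of the boundaries.

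**Lemma 4.3.** *If there is a $k$-synchronizing set $U$, then $\Gamma$ has a unifier of role depth at most $2(\kappa+k|U|)+N$.*

*Proof.* Let $U=\{x_1,\dots,x_p\}$ and $K=\kappa+kp$.

*Step 1: synchronizing one block.* We construct labels $\lambda_x(v)$ for $x\in U$ and $|v|\le K$, and labels $h(v)\in U$ of type $[v]$ for $\kappa\le|v|\le K$, such that
$$\lambda_x(\varepsilon)=x,\qquad \lambda_x(v)\to_b\lambda_x(bv)\ \text{ if }|v|<K,\qquad \lambda_x(v)=h(v)\cdot\mathsf{tp}(x)\ \text{ if }|v|=K. \tag{2}$$
The word $v$ grows to the left, one letter at a time. With each new letter $b$, all current labels move to $b$-successors, chosen on the basis of the letters seen so far. In particular, $\lambda_x(v)$ has the type $[v]\,\mathsf{tp}(x)$.

During the first $\kappa$ steps, the labels $\lambda_x$ move arbitrarily within $U$. Then we use **S1** to choose $h(v)\in U$ of type $[v]$. The remaining steps form $p$ stages of $k$ steps each. In stage $j$, the labels move as follows.

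- The labels $\lambda_{x_j}$ and $h$ follow Builder's strategy from the position $(\lambda_{x_j}(v),h(v),\mathsf{tp}(x_j))$, where $v$ is the word at the start of the stage.
- For $i>j$, the label $\lambda_{x_i}$ moves arbitrarily within $U$.
- For $i<j$, the label $\lambda_{x_i}$ is kept equal to $h\cdot\mathsf{tp}(x_i)$. This equality was reached at the end of stage $i$, and maintaining it is a legal move by Lemma 4.1(2).

At the start of stage $j$, both $\lambda_{x_j}$ and $h$ are in $U$, so the strategy exists by **S2**. After the last stage, (2) holds.

*Step 2: removing the block boundaries.* For $w\in\Sigma^{2K}$ and $0\le i<K$, write $w=vuz$ with $|v|=i$ and $|u|=K$, and define
$$f_i(w)=\lambda_{h(u)}(v)\cdot[z].$$
All these labels have the type $[v][u][z]=[w]$. So does the label $f(w)=f_0(w)\sqcap\dots\sqcap f_{K-1}(w)$. We claim that, for $w,w'\in\Sigma^{2K}$ and $a,b\in\Sigma$,
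$$bw=w'a\quad\text{implies}\quad f(w)\to_b f(w')\cdot[a]. \tag{3}$$
Fix $i$ and the corresponding factorization $w=vuz$. By (2) and Lemma 4.1(2),
$$f_i(w)\to_b\lambda_{h(u)}(bv)\cdot[z].$$
If $i<K-1$, write $z=z'a$. Then $w'=(bv)uz'$, and the label on the right is $f_{i+1}(w')\cdot[a]$.

If $i=K-1$, then $z=a$ and $w'=(bv)u$ with $|bv|=K$. By (2),
$$\lambda_{h(u)}(bv)=h(bv)\cdot[u]=f_0(w'),$$
so the label on the right is $f_0(w')\cdot[a]$.

Thus $f_i(w)\to_b f_{(i+1)\bmod K}(w')\cdot[a]$ for every $i$. Taking the conjunction over all $i$ gives (3), by Lemma 4.1(1) and (3).

*Step 3: the unifier.* Represent the elements of $S$ by conjunctions of basic concepts, and define
$$\sigma(X)=\bigsqcap_{w\in\Sigma^{2K}}\forall w.\,f(w)(X).$$
This is a ground $\mathcal L$ concept of role depth at most $2K+N$.

Equations $X\equiv^?Y\sqcap Z$ are solved by **L1**, since value restrictions distribute over conjunction. For an equation $X\equiv^?E$, condition **L2** gives $\sigma(X)\equiv_{\mathcal T}\bigsqcap_w\forall w.(E\cdot w)$. This is equivalent to $E$ by repeated use of **D3**.

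For an equation $X\equiv^?\forall r.Y$, one application of **D3** to each $f(w')(X)$ yields
$$\sigma(X)\equiv_{\mathcal T}\bigsqcap_{w'\in\Sigma^{2K},\ a\in\Sigma}\forall w'a.\big(f(w')(X)\cdot a\big).$$
Write each word $w'a$ as $bw$. By (3) and **L3**, the concept $f(w')(X)\cdot a$ is $f(w)(Y)$ if $b=r$, and $\top$ otherwise. Hence
$$\sigma(X)\equiv_{\mathcal T}\bigsqcap_{w\in\Sigma^{2K}}\forall rw.\,f(w)(Y)\equiv_{\mathcal T}\forall r.\sigma(Y).\qquad∎$$

## 5 Unification Algorithm for Cyclic TBoxes

There are exponentially many labels, so trying all sets of labels would take double-exponential time. Instead, our algorithm maintains a shrinking set $H$ of *allowed labels* and a growing set $L$ of *bounds*. For any unifier $\sigma$, all $\sigma$-labels will remain allowed, and each bound will lie below some $\sigma$-label. When neither set changes any more, $H\cap L$ will be synchronizing.

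### 5.1 Winning Regions and Rules

Two positions are *similar* if their third components agree and their corresponding labels have the same types. For similar positions, $\sqcap$ and $\sqsubseteq$ are defined componentwise. A set of labels is *closed* if it contains the conjunction of any two members of the same type. Likewise, a set of positions is *closed* if it contains the conjunction of any two similar members.

Let $H$ be a closed set of labels. Among the positions with both labels in $H$, we define the following sets.

- $W_0$ is the largest set of solved positions in which every member has, for every $b\in\Sigma$, a $b$-successor in the set.
- $W_{j+1}$ consists of the positions that have, for every $b\in\Sigma$, a $b$-successor in $W_j$.

Then $W_0\subseteq W_1\subseteq\cdots$. Let $\mu$ be the total number of positions, over all labels. The sequence is constant from index $\mu$ on, and we put $W=W_\mu$.

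**Lemma 5.1.** *Every $W_j$ is closed. If a position $p$ has a $b$-successor in $W_j$, then it has a $\sqsubseteq$-least such successor $p'$. Moreover, $p'\sqsubseteq q'$ whenever $p\sqsubseteq q$ and $q'\in W_j$ is a $b$-successor of $q$.*

*Proof.* By Lemma 4.1, the conjunctions of two similar members of $W_0$ are solved, and they have $b$-successors of the same form for every $b$. By maximality, they belong to $W_0$. Closure of the other $W_j$ follows by induction from Lemma 4.1(3).

All $b$-successors of $p$ are similar. Since $p=p\sqcap p$, the conjunction of those in $W_j$ is again one of them, and we take it as $p'$. Finally, $p'\sqcap q'\in W_j$ is a $b$-successor of $p\sqcap q=p$. Hence $p'\sqsubseteq p'\sqcap q'\sqsubseteq q'$. ∎

A *greedy play* from $p_0\in W$ is a sequence $p_0,\dots,p_{2\mu}$ such that, for some letters $b_1,\dots,b_{2\mu}$, each $p_t$ with $t\ge1$ is the least $b_t$-successor of $p_{t-1}$ in $W_{2\mu-t}$. Since $W=W_{2\mu}$, Builder can play greedily against any letters. The play ends in $W_0$, and thus in a solved position.

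The algorithm $\mathrm{Unif}(\Gamma,\mathcal T)$ answers "no" if some long type has no label. Otherwise, it initializes $H$ to the set of all labels. For each long type, it puts the conjunction of all labels of this type into $L$. It then applies the following rules, always computing the sets $W_j$ from the current $H$.

- **R1** For some $\ell\in L$ and $m\in\mathbb M$, remove from $H$ all $x$ with $\mathsf{tp}(x)=\mathsf{tp}(\ell)\,m$ for which there is no $(x,y,m)\in W$ with $\ell\sqsubseteq y$.
- **R2** For some $\ell\in L$ and $m\in\mathbb M$, remove from $H$ all $y$ with $\mathsf{tp}(\ell)=\mathsf{tp}(y)\,m$ for which there is no $(x,y,m)\in W$ with $\ell\sqsubseteq x$.
- **R3** For some $\ell\in L$, consider the set $\{y\in H\mid\ell\sqsubseteq y\}$. If it is empty, answer "no". Otherwise, add its conjunction to $L$.
- **R4** For some $p_0\in W$ with both labels in $L$, add to $L$ all labels that occur in greedy plays from $p_0$.

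When no rule changes $H$ or $L$ or answers "no", the algorithm answers "yes".

### 5.2 Termination, Soundness, and Completeness

**Lemma 5.2.** *The set $H$ remains closed, and $\mathrm{Unif}(\Gamma,\mathcal T)$ terminates in exponential time.*

*Proof.* Initially, $H$ is closed by Lemma 4.1. Suppose that two labels $x,x'$ of type $\mathsf{tp}(\ell)\,m$ survive **R1**, with witnesses $y,y'$. Then $(x\sqcap x',y\sqcap y',m)\in W$ by Lemma 5.1, and $\ell\sqsubseteq y\sqcap y'$. Thus $x\sqcap x'$ survives. Labels of other types are not affected. The argument for **R2** is the same with the two components exchanged.

There are at most $|S|^N\kappa=2^{O(N^2)}$ labels, and so $\mu\le2^{O(N^2)}$. Each label leaves $H$ at most once and enters $L$ at most once. The long types and the sets $W_j$ can be computed in time polynomial in $\kappa$, $\mu$, and $N$. The same holds for **R4**, where we successively compute the set of possible positions $p_t$ for $t=1,\dots,2\mu$. ∎

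**Lemma 5.3.** *If $\mathrm{Unif}(\Gamma,\mathcal T)$ answers "yes", then the final set $U=H\cap L$ is $2\mu$-synchronizing.*

*Proof.* The set $L$ contains a label $\ell$ of each long type. The conjunction formed by **R3** for $\ell$ has the same type. It lies in $H$ because $H$ is closed, and in $L$ because **R3** changes nothing. This proves **S1**.

Let $(x,y,m)$ be a position with $x,y\in U$. Since **R1** with $\ell=y$ does not remove $x$, there is a position $(x,y',m)\in W$ with $y\sqsubseteq y'$. Since **R2** with $\ell=x$ does not remove $y$, there is a position $(x',y,m)\in W$ with $x\sqsubseteq x'$. Their conjunction is $(x,y,m)$, which therefore belongs to $W$.

Let Builder play greedily from this position. All labels in the play belong to $H$ by the definition of the $W_j$, and to $L$ because **R4** changes nothing. After $2\mu$ rounds the position is solved. This proves **S2**. ∎

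The remaining direction needs care because the number $n_\sigma$ of a given unifier may be much larger than the length of a greedy play.

**Lemma 5.4.** *If $\Gamma$ is solvable, then $\mathrm{Unif}(\Gamma,\mathcal T)$ answers "yes".*

*Proof.* Fix a unifier $\sigma$ as in Lemma 2.1. We prove two invariants:

- **I1** every $\sigma$-label belongs to $H$;
- **I2** for every $\ell\in L$ there is a $\sigma$-label $y$ with $\ell\sqsubseteq y$.

Every long type is the type of a word of length at least $n_\sigma$, and hence of a $\sigma$-label. Thus the initialization succeeds and establishes both invariants. As long as they hold, **R3** cannot answer "no". It remains to show that the rules preserve them.

A *$\sigma$-position* is a position of the form $(x_u,x_w,m)$, so that $[u]=[w]\,m$. By Lemma 4.2, Builder can answer a letter $b$ with $(x_{bu},x_{bw},m)$. We call this *following $\sigma$*. A position is *settled* if it is reached from a $\sigma$-position by following $\sigma$ for at least $n_\sigma$ rounds. It then has the form $(x_{vu},x_{vw},m)$ with $|v|\ge n_\sigma$, and it is solved because
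$$x_{vu}=x_v\cdot[u]=(x_v\cdot[w])\cdot m=x_{vw}\cdot m.$$
Following $\sigma$ from a settled position leads to settled positions. By **I1** and the maximality of $W_0$, all settled positions belong to $W_0$. Consequently, all $\sigma$-positions belong to $W_{n_\sigma}\subseteq W$.

For **R1**, let $x$ be a $\sigma$-label of type $\mathsf{tp}(\ell)\,m$. By **I2**, there is a $\sigma$-label $y$ with $\ell\sqsubseteq y$. Then $(x,y,m)$ is a $\sigma$-position and belongs to $W$, so $x$ is not removed. Rule **R2** is symmetric.

For **R3**, the $\sigma$-label provided by **I2** lies in $H$ by **I1**. It is thus one of the conjuncts of the new bound, and **I2** is preserved.

For **R4**, let $p_0,\dots,p_{2\mu}$ be a greedy play whose initial labels are in $L$. We must show that each $p_t$ lies below a $\sigma$-position. For $p_0$, such a position $q_0$ exists by **I2**. Each of the first $\mu$ moves goes to a least successor in $W$. Since $W$ contains all $\sigma$-positions, induction with Lemma 5.1 gives the following.

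> $(*)$ Any sequence of moves to least successors in $W$ that starts in $p_0$ ends below the position obtained from $q_0$ by following $\sigma$ on the same letters.

This covers $p_0,\dots,p_\mu$. Two of these $\mu+1$ positions are equal. By repeating the moves between them, we obtain a sequence as in $(*)$ that has at least $n_\sigma$ moves and still ends in $p_\mu$. Hence $p_\mu$ lies below a *settled* position $q$.

Now follow $\sigma$ from $q$ on the last $\mu$ letters of the greedy play. All positions reached are settled, so they belong to $W_0$ and therefore to every $W_j$. By induction with Lemma 5.1, they lie above $p_{\mu+1},\dots,p_{2\mu}$, respectively. Thus **I2** is preserved. ∎

**Theorem 5.1.** *Let $\mathcal L$ be $\mathcal{FL}_0$ or $\mathcal{FL}_\bot$. Consider TBoxes that consist of ground, possibly cyclic $\mathcal L$ definitions, at most one for each name, and flat GCIs over primitive constants. Under descriptive, gfp, and lfp semantics, deciding whether a given $\mathcal L$ unification problem is solvable w.r.t. a given such TBox is ExpTime-complete. Every solvable problem has a unifier whose role depth is at most exponential in the size of the input.*

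*Proof.* The algorithm runs in exponential time by Lemma 5.2. It answers "yes" on solvable problems by Lemma 5.4. If it answers "yes", then Lemmas 5.3 and 4.3 provide a unifier of role depth at most $2(\kappa+2\mu|U|)+N=2^{O(N^2)}$.

Hardness holds already for the empty TBox, where the three semantics coincide. For $\mathcal{FL}_0$ it is due to Baader and Narendran (2001). For $\mathcal{FL}_\bot$, see Baader and Fernández Gil (2022, Theorem 1) and Morawska and Marzec (2024). ∎

**Remark 5.1.** Our argument depends on the restrictions in Definition 2.1. For the TBox $\{A\sqcap B\sqsubseteq\forall r.A\}$, no operation satisfies **D1**–**D4**. Neither $A$ nor $B$ alone entails a non-trivial value restriction, so **D3** and **D1** would give $(A\sqcap B)\cdot r=\top$. However, **D2** and **D4** would give $(A\sqcap B)\cdot r\sqsubseteq_{\mathcal T}A$. The same happens for the definition $C\equiv\forall r.A$ together with $A\sqcap B\sqsubseteq C$. This is why flat GCIs may not mention defined names.

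## 6 Conclusions

Ground cyclic definitions do not increase the complexity of unification in $\mathcal{FL}_0$ and $\mathcal{FL}_\bot$, under any of the three standard semantics. This contrasts with subsumption in $\mathcal{FL}_0$, which goes from polynomial time to PSpace-completeness when such definitions are added. The semantics enters the decision procedure only through the finite set $S$ and its derivatives. Under descriptive semantics, these can be computed with a subsumption reasoner such as that of Baader et al. (2022).

Our result does not apply to arbitrary GCIs or to definitions that contain variables. It also does not cover negative constraints $C\not\equiv^?D$, because the conjunction over all block boundaries in Lemma 4.3 need not preserve them. On the practical side, the algorithm starts from the set of all labels, and an implementation would need to generate labels on demand.

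## References

Baader, F. 1996. Using automata theory for characterizing the semantics of terminological cycles. *Annals of Mathematics and Artificial Intelligence 18*, 175–219.

Baader, F., Brandt, S., and Lutz, C. 2005. Pushing the $\mathcal{EL}$ envelope. In *Proc. IJCAI 2005*.

Baader, F. and Fernández Gil, O. 2022. Restricted unification in the description logic $\mathcal{FL}_\bot$. In *Proc. UNIF 2022*.

Baader, F., Fernández Gil, O., and Marantidis, P. 2018. Matching in the description logic $\mathcal{FL}_0$ with respect to general TBoxes. In *Proc. LPAR-22*.

Baader, F., Koopmann, P., Michel, F., Turhan, A.-Y., and Zarrieß, B. 2022. Efficient TBox reasoning with value restrictions using the $\mathcal{FL}_o$wer reasoner. *Theory and Practice of Logic Programming 22*, 2. arXiv:2107.12877.

Baader, F. and Küsters, R. 2001. Unification in a description logic with transitive closure of roles. In *Proc. LPAR 2001*.

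Baader, F. and Narendran, P. 2001. Unification of concept terms in description logics. *Journal of Symbolic Computation 31*, 3, 277–305.

Brzozowski, J. A. 1964. Derivatives of regular expressions. *Journal of the ACM 11*, 4, 481–494.

Hofmann, M. 2005. Proof-theoretic approach to description-logic. In *Proc. LICS 2005*.

Jeavons, P., Cohen, D., and Gyssens, M. 1997. Closure properties of constraints. *Journal of the ACM 44*, 4, 527–548.

Kazakov, Y. and de Nivelle, H. 2003. Subsumption of concepts in $\mathcal{FL}_0$ for (cyclic) terminologies with respect to descriptive semantics is PSPACE-complete. In *Proc. DL 2003*.

Küsters, R. 1998. Characterizing the semantics of terminological cycles in $\mathcal{ALN}$ using finite automata. In *Proc. KR 1998*.

Morawska, B. 2020. Unification in $\mathcal{FL}_0$ modulo a flat TBox. In *Proc. DL 2020*, CEUR Workshop Proceedings 2663.

Morawska, B. and Kost, S. 2025. Around unification in $\mathcal{FL}_\bot$ – three related problems (extended abstract). CEUR Workshop Proceedings 4091.

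Morawska, B. and Marzec, D. 2024. Solving unification in the description logic $\mathcal{FL}_\bot$. arXiv:2405.00912.

Nebel, B. 1990. Terminological reasoning is inherently intractable. *Artificial Intelligence 43*, 235–249.

Nebel, B. 1991. Terminological cycles: Semantics and computational properties. In *Principles of Semantic Networks*, J. F. Sowa, Ed. Morgan Kaufmann.

Schild, K. 1994. Terminological cycles and the propositional $\mu$-calculus. In *Proc. KR 1994*.

van Gool, S. and Marti, J. 2023. Modal unification step by step. In *Proc. UNIF 2023*.

Wilke, T. 2001. Alternating tree automata, parity games, and modal $\mu$-calculus. *Bulletin of the Belgian Mathematical Society 8*, 2, 359–391.
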